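# Exact Decay Rates for Volatility Clustering and Mixing in Heavy-Tailed GARCH Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When returns have heavy tails, volatility clustering is measured by the autocorrelations of small powers of absolute returns. We determine how fast these autocorrelations decay in stationary GARCH models of any order. We assume that the first ARCH and first GARCH coefficients are positive, and that the innovations have a positive continuous density and a finite moment of order above two.

The answer depends on the moment function $k$ in Kesten's equation. The usual measure of persistence is $k(1)$, which equals $\alpha+\beta$ for GARCH(1,1). It gives the exponential rate for small powers only if $k'(1)\le0$. If $k'(1)>0$, the lag-$h$ autocorrelation of every sufficiently small power is asymptotic to a constant times $h^{-3/2}\varrho^h$, where $\varrho=\min k<k(1)$ does not depend on the power. Under a smoothness condition on the density, the $\beta$-mixing coefficients obey the same law. The case $k'(1)>0$ contains all integrated models in the class, and all its Gaussian GARCH(1,1) models with tail index at most 3.14.

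## 1 Introduction

Daily financial returns $R_t$ share several empirical regularities (Cont, 2001). Three of them are the following.

(i) Returns are nearly uncorrelated.

(ii) Their magnitudes are correlated over long horizons: $\rho_p(h)=\mathrm{Corr}(|R_t|^p,|R_{t-h}|^p)$ remains positive at large lags $h$ (Taylor, 1986; Ding, Granger and Engle, 1993).

(iii) Their tails follow a power law, with an index $\zeta$ that typically lies between 2 and 4.

Under (iii), the autocorrelations of squared returns do not exist. Ibragimov, Pedersen and Skrobotov (2020) therefore state (ii) for small powers $p$. They develop $t$-statistic inference on $\rho_p(h)$ for $\beta$-mixing processes with $4p<\zeta$, and GARCH is their leading model. This raises a question about the quantity being estimated. How long does volatility clustering last in a heavy-tailed GARCH process, and does the answer depend on the power used to measure it?

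For $p=2$ and $\zeta>4$ the answer is classical. In GARCH(1,1), $\rho_2(h)$ is proportional to $(\alpha+\beta)^h$ (Bollerslev, 1988; He and Teräsvirta, 1999). For small powers, the available mixing theorems give geometric upper bounds (Francq and Zakoïan, 2006; Boussama, Fuchs and Stelzer, 2011; Fryzlewicz and Subba Rao, 2011). To our knowledge, the true rate has not been identified for either the autocorrelations or the mixing coefficients. Persistence is usually reported as $\alpha+\beta$, although Nelson (1990a) showed that shocks can die out even when $\alpha+\beta=1$.

This paper finds the rate. We treat stationary GARCH models of any order with positive first ARCH and GARCH coefficients, whose innovations have a positive continuous density and a moment of order above two. Let $k$ be the moment function of the model. In GARCH(1,1) with innovation $Z$, it is $k(\theta)=E(\alpha Z^2+\beta)^\theta$. For all sufficiently small $p$, the order of $\rho_p(h)$ is

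$$
k(1)^h\ \text{ if }k'(1)<0,\qquad h^{-1/2}k(1)^h\ \text{ if }k'(1)=0,\qquad h^{-3/2}(\min k)^h\ \text{ if }k'(1)>0 .
$$

For sufficiently smooth densities, the mixing coefficients have the same order. The third case contains the integrated models and the Gaussian GARCH(1,1) models with $\zeta\le3.14$. In that case we prove exact asymptotic equivalence, and we show that long-horizon forecasts of small powers are all driven by one factor. We also find the exponential rate for every $p<\min(2,\zeta/2)$, provided that the innovations have a moment of order above $\zeta$.

The closest earlier results lie outside econometrics. The same three regimes govern the survival of subcritical branching processes in a random environment (Guivarc'h and Liu, 2001; Geiger, Kersting and Vatutin, 2003; and Grama, Lauvergnat and Le Page, 2019, for finite Markov environments). The exponent $3/2$ also appears in the local limit theorem of Le Page and Peigné (1997) on the affine group. For GARCH(1,1), the random walk estimates that we need are essentially of this known type. The diffusion limit of GARCH(1,1) (Nelson, 1990b) has an explicit spectrum with a corresponding transition (Wong, 1964; Comtet, Monthus and Yor, 1998).

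Higher-order models involve products of noncommuting random matrices. Our proof uses the change of measure of Kesten (1973) and the block method of Denisov and Wachtel (2015); see Grama, Le Page and Peigné (2017) for conditioned matrix products. What makes these tools work for GARCH is a bilinear form under which all the matrices are symmetric, so that time can be reversed.

Section 2 states the results, Section 3 specializes them to GARCH(1,1), and Section 4 concludes. The Appendix contains all proofs.

## 2 Persistence of volatility clustering and nonlinear dependence

### 2.1 The model and its moment function

Consider

$$
R_t=\sigma_tZ_t,\qquad \sigma_t^2=\omega+\sum_{i=1}^d\big(\alpha_iR_{t-i}^2+\beta_i\sigma_{t-i}^2\big),\qquad \omega>0,\quad \alpha_i,\beta_i\ge0. \tag{1}
$$

Zero coefficients are allowed, so the ARCH and GARCH orders may differ. Let $\mathcal F_t=\sigma(R_s:s\le t)$. Let $N_n=\partial\sigma_{n+1}^2/\partial(R_0^2)$ be the response of the conditional variance to a squared return, with earlier returns and $Z_1,\dots,Z_n$ held fixed. It is a function of $Z_1^2,\dots,Z_n^2$.

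**Assumption 1.**

(a) $\alpha_1>0$, $\beta_1>0$, $\sum_i\beta_i<1$, and $\lim_n n^{-1}E\log N_n<0$.

(b) The $Z_t$ are i.i.d. with mean zero, variance one and a continuous, strictly positive density. Also, $E|Z_t|^s<\infty$ for some $s>2$.

The last condition in (a) is the usual Lyapunov condition for strict stationarity (Bougerol and Picard, 1992), and $(R_t)$ denotes the stationary solution. The next assumption is needed only for statements about total variation and mixing.

**Assumption 2.** For some $C$ and all $c>0$, the total variation distance between the laws of $cZ_t$ and $Z_t$ is at most $C|\log c|$.

This holds if the density $f_Z$ is absolutely continuous with $\int|zf_Z'(z)|\,dz<\infty$. Normal, Student and skewed Student innovations are examples. Symmetry is not required anywhere.

Define the moment function

$$
k(\theta)=\lim_{n\to\infty}(EN_n^\theta)^{1/n},\qquad\theta\ge0. \tag{2}
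$$

The Appendix establishes the following facts. The function $k$ is smooth and strictly log-convex in the interior of its domain. It satisfies $k(0)=1$ and $k(\theta)<1$ for small $\theta>0$. Moreover, for $\theta>0$, $E|R_t|^{2\theta}<\infty$ exactly when $k(\theta)<1$. We put

$$
\zeta=2\sup\{\theta:k(\theta)<1\},\qquad \theta_0=\arg\min_{0\le\theta\le1}k(\theta),\qquad\varrho=k(\theta_0).
$$

Then $0<2\theta_0<\zeta$ and $\varrho<1$. Under the conditions of Kesten's theorem, $\zeta$ is the tail index in (iii) (Basrak, Davis and Mikosch, 2002).

The number $k(1)$ is the classical measure of persistence: $1/k(1)$ is the positive root of $\sum_i(\alpha_i+\beta_i)z^i=1$. We have $\theta_0<1$ if and only if $k'(1)>0$. In particular, $k'(1)>0$ whenever $\sum_i(\alpha_i+\beta_i)\ge1$.

**Example 2.1.** For GARCH(1,1), put $A_t=\alpha Z_t^2+\beta$. Then $N_n=\alpha A_1\cdots A_n$ and $k(\theta)=EA_t^\theta$. Hence $k(1)=\alpha+\beta$ and $k'(1)=E[A_t\log A_t]$.

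### 2.2 Limit theory for autocorrelations and mixing coefficients

Let $\beta_{\rm mix}(h)$ be the $\beta$-mixing coefficient between $\mathcal F_0$ and $\sigma(R_t:t\ge h)$. We write $x\asymp y$ when $x/y$ is bounded above and below by positive constants. Define

$$
r_h=\begin{cases}h^{-3/2}\varrho^h,&k'(1)>0,\\ h^{-1/2}k(1)^h,&k'(1)=0,\\ k(1)^h,&k'(1)<0,\end{cases}
\qquad\qquad p_*=\min(2\theta_0,\ \zeta-2\theta_0)>0 .
$$

**Theorem 2.1.** *Let Assumption 1 hold, let $0<p<p_*$, and let $h\to\infty$.*

*(a) We have $\rho_p(h)\asymp r_h$. Under Assumption 2, also $\beta_{\rm mix}(h)\asymp r_h$, and the strong mixing coefficients have the same order.*

*(b) If $k'(1)>0$, there is a constant $C_p\in(0,\infty)$ such that*

$$
\rho_p(h)\sim C_p\,h^{-3/2}\varrho^h .
$$

*If Assumption 2 also holds, then $\beta_{\rm mix}(h)\sim C_{\rm mix}\,h^{-3/2}\varrho^h$ for some $C_{\rm mix}\in(0,\infty)$.*

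Thus small powers decay at the same rate as the dependence between the entire past and the entire future. The next result explains why the rate is common to all of them.

**Theorem 2.2.** *Let Assumption 1 hold and $k'(1)>0$. There is a nondegenerate, stationary, mean-zero process $\Phi_t$, adapted to $\mathcal F_t$ and satisfying $E[\Phi_{t+1}\mid\mathcal F_t]=\varrho\,\Phi_t$, with the following properties.*

*(a) For each $0<p<2\theta_0$ there is $c_p>0$ such that, almost surely and in $L^1$,*

$$
r_h^{-1}\big(E[|R_h|^p\mid\mathcal F_0]-E|R_0|^p\big)\to c_p\Phi_0 .
$$

*(b) Under Assumption 2 there is a nonzero finite signed measure $\nu_*$ such that, almost surely in total variation,*

$$
r_h^{-1}\big(P((R_t)_{t\ge h}\in\cdot\mid\mathcal F_0)-P((R_t)_{t\ge 0}\in\cdot)\big)\to\Phi_0\,\nu_* .
$$

**Remark 2.1.** The number $k(1)$ always governs the mean response $EN_n$. When $k'(1)>0$, that mean comes from rare paths with very large volatility, which small powers discount. A shock then affects a small power at horizon $n$ mainly through paths on which the log response makes a single excursion of length about $n$. The factor $n^{-3/2}$ is the probability of such an excursion for a walk without drift. The factor $\varrho^n$ is the cost of removing the drift.

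### 2.3 Larger powers and the choice of power

**Theorem 2.3.** *Let Assumption 1 hold, and let $E|Z_t|^s<\infty$ for some $s>\zeta$.*

*(a) For $0<p<\min(2,\zeta/2)$,*

$$
\lim_{h\to\infty}\rho_p(h)^{1/h}=\varrho_p:=\min\Big\{k(\theta):\ \frac p2\le\theta\le\min\Big(1,\frac{\zeta-p}2\Big)\Big\}.
$$

*In particular, $\varrho_p=\varrho$ for $p\le p_*$, and $\varrho_p>\varrho$ for $p>p_*$.*

*(b) Suppose that $\zeta<4$ and $\zeta\ne4\theta_0$. If $p_h\in(0,\zeta/2)$ satisfies $\rho_{p_h}(h)\ge\frac12\sup_{0<p<\zeta/2}\rho_p(h)$, then $p_h\to\zeta/2$.*

**Remark 2.2.** Taylor (1986) and Ding, Granger and Engle (1993) found sample autocorrelations to be larger for powers near one than for squares. Under the conditions of part (b), the population autocorrelation at long lags peaks near half the tail index. This value is 1 for integrated models and $3/2$ when $\zeta=3$.

## 3 Illustration: Revisiting $\alpha+\beta$ as a measure of persistence

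For GARCH(1,1), the tail index often suffices to identify the regime.

**Proposition 3.1.** *Let Assumption 1 hold with $d=1$ and $EZ_t^6<\infty$. Let $s_3$ be the skewness of $Z_t^2$. Then $k'(1)>0$ whenever*

$$
1-\frac2\zeta<\frac{3}{2\sqrt{9+s_3^2}} .
$$

*For Gaussian innovations, $s_3^2=8$ and the condition holds for all $\zeta\le3.14$.*

Hence a Gaussian GARCH(1,1) model with $\zeta=3$ and $\alpha,\beta>0$ has $\rho_p(h)/(\alpha+\beta)^h\to0$ exponentially fast for every small $p$.

**Example 3.1.** Take Gaussian innovations and $\alpha+\beta=1-c\alpha^2$ with $c\ge0$ fixed, and let $\alpha\to0$. A Taylor expansion gives

$$
k(\theta)=1+\alpha^2\theta(\theta-1-c)+O(\alpha^3),
$$

uniformly for bounded $\theta$. Therefore $\zeta\to2(1+c)$ and $\theta_0\to\min\{1,(1+c)/2\}$. In this limit, the boundary between the regimes is $\zeta=4$. For $c<1$,

$$
1-\varrho\sim\alpha^2\zeta^2/16 .
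$$

In the integrated case, $\alpha+\beta=1$ suggests that shocks are permanent. The actual decay factor is $\varrho=1-\alpha^2/4+O(\alpha^3)$.

## 4 Conclusion and directions for further research

Under Assumption 1, the exponential rate of decay of small-power autocorrelations in a GARCH model is $\min_{[0,1]}k$. This number differs from the classical measure of persistence exactly when $k'(1)>0$. The decay then carries the additional factor $h^{-3/2}$. Under Assumption 2, the same statements hold for the mixing coefficients.

Several questions remain. When $k'(1)\le0$ we have obtained the order of decay but not the constants. For $p\ge p_*$ we have obtained only the exponential rate. Pure ARCH models are outside Assumption 1. Finally, the results are asymptotic and do not say at which lag the approximation becomes accurate.

## Appendix

Throughout, $\xi_t=Z_t^2$ and $\kappa=\zeta/2$. The positive constants $c,C$ may change from line to line and never depend on $n$.

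### S.1 A symmetric state-space form

Let $\alpha(z)=\sum\alpha_iz^i$, $\beta(z)=\sum\beta_iz^i$ and $\sum_{n\ge1}a_nz^n=\alpha(z)/(1-\beta(z))$. Define $\lambda\in(0,1)$ by $\beta(1/\lambda)=1$. Since $\beta_1>0$, the renewal theorem shows that the coefficients of $1/(1-\beta(z))$ are $\asymp\lambda^n$. Since $\alpha_1>0$, it follows that $a_n\asymp\lambda^n$ for $n\ge1$. After rescaling, we may assume that $\sigma_t^2=1+\sum_na_nR_{t-n}^2$.

Consider the sequences $a^{(i)}=(a_{n+i})_{n\ge1}$, $i\ge0$, and write $a=a^{(0)}$. They span a space of dimension at most $d$, which we equip with the norm $\|y\|=\sup_n|y(n)|/\lambda^n$. Let $\mathcal C$ be the closed convex cone that they generate. For $y\in\mathcal C$ put $|y|=y(1)$. Then

$$
y(n)\asymp|y|\lambda^n,\qquad \|y\|\asymp|y|\qquad(y\in\mathcal C),
$$

and $\Sigma=\{y\in\mathcal C:|y|=1\}$ is compact.

For any sequence $y$, define

$$
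(T(\xi)y)(n)=y(n+1)+\xi\,y(1)\,a_n .
$$

This linear map preserves $\mathcal C$ and the coordinatewise order. On $\mathcal C$ it satisfies $|T(\xi)y|\asymp(1+\xi)|y|$. Write $T_t=T(\xi_t)$, $\Pi_{(i,j]}=T_j\cdots T_{i+1}$ and $\Pi_n=\Pi_{(0,n]}$.

The state $X_t=\sum_{i\ge0}R_{t-i}^2a^{(i)}$ satisfies

$$
\sigma_{t+1}^2=1+|X_t|,\qquad X_t=T_tX_{t-1}+\xi_ta,\qquad \mathbf 1+X_t=T_t(\mathbf 1+X_{t-1}), \tag{S.1}
$$

where $\mathbf 1$ is the constant sequence. Thus $N_n=N_{(0,n]}$, where $N_{(i,j]}=|\Pi_{(i,j]}a|$.

The rule $\langle y,a^{(j)}\rangle=y(j+1)$ defines a symmetric bilinear form, because $\langle a^{(i)},a^{(j)}\rangle=a_{i+j+1}$. Checking on the generators shows that

$$
\langle T(\xi)y,z\rangle=\langle y,T(\xi)z\rangle,\qquad \langle y,a\rangle=|y|,\qquad\langle y,z\rangle\asymp|y||z|\qquad(y,z\in\mathcal C).
$$

Consequently, $N_{(i,j]}$ is unchanged when $\xi_{i+1},\dots,\xi_j$ are reversed, and

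$$
\langle\Pi_{(i,j]}y,z\rangle\asymp|y||z|N_{(i,j]},\qquad N_{(i,l]}\asymp N_{(i,j]}N_{(j,l]} . \tag{S.2}
$$

By (S.2) and subadditivity, the limit (2) exists, and $EN_n^\theta\asymp k(\theta)^n$ whenever $E\xi^\theta<\infty$. Negativity of the Lyapunov exponent gives $E\log(CN_n)<0$ for some $n$, and hence $k(\theta)<1$ for small $\theta$.

The stationary state is $X_t=\sum_{s\le t}\xi_s\Pi_{(s,t]}a$. If $k(\theta)<1$, this series converges in $L^\theta$. Conversely, if $E|X_t|^\theta<\infty$, its terms tend to zero in $L^\theta$, which forces $k(\theta)<1$. The formula for $k(1)$ follows from $\sum_nEN_nz^{n+1}=\alpha(z)/(1-\alpha(z)-\beta(z))$.

We also need a contraction property. For nonzero $y,y'\in\mathcal C$, let

$$
\vartheta(y,y')=\frac{\sup_ny(n)/y'(n)}{\inf_ny(n)/y'(n)}-1 .
$$

This quantity is bounded, and on $\Sigma$ it is $\asymp\|y-y'\|$. The ratio $(T(\xi)y)(n)/(T(\xi)y')(n)$ is an average of $y(n+1)/y'(n+1)$ and $y(1)/y'(1)$. The weight on the latter is at least $w(\xi)=\xi/(C+\xi)$. Hence the ratios never leave their initial range, and

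$$
\vartheta(\Pi_{(i,j]}y,\Pi_{(i,j]}y')\le\vartheta_{(i,j]}\,\vartheta(y,y'),\qquad\vartheta_{(i,j]}:=\prod_{i<l\le j}(1-w(\xi_l)). \tag{S.3}
$$

### S.2 Change of measure

Fix $\theta>0$ such that $E\xi^{\theta'}<\infty$ for some $\theta'>\theta$, and write $T=T(\xi)$. By the Schauder–Tychonoff theorem, there are a probability $\mu$ on $\Sigma$ and a number $k>0$ such that

$$
\int E\big[|Tu|^\theta\phi(Tu/|Tu|)\big]\mu(du)=k\int\phi\,d\mu
$$

for all continuous $\phi$. Put $e(y)=\int\langle y,z\rangle^\theta\mu(dz)$. This function is increasing, homogeneous of degree $\theta$, and $\asymp|y|^\theta$. By the symmetry of $T$, we have $Ee(Ty)=ke(y)$. Therefore $k=k(\theta)$.

For $u\in\Sigma$, define a law $Q_u$ for $(\xi_1,\xi_2,\dots)$ by the densities

$$
\frac{dQ_u}{dP}\Big|_{\xi_1,\dots,\xi_n}=\frac{e(\Pi_nu)}{k(\theta)^ne(u)}\asymp k(\theta)^{-n}N_n^\theta . \tag{S.4}
$$

Write $E_u$ for the corresponding expectation, $S_n=\log|\Pi_nu|$ and $U_n=\Pi_nu/|\Pi_nu|$. Under $Q_u$, the sequence $(U_n)$ is a Markov chain with invariant law $\pi=e\mu/\!\int e\,d\mu$. Given the past, $\xi_{n+1}$ has density $\asymp(1+\xi)^\theta$ with respect to its original law. In particular, $E_u\vartheta_{(i,j]}\le q^{j-i}$ for some $q<1$.

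The following consequence of (S.2) and (S.4) will be used repeatedly.

**Block property.** Split $(0,n]$ into at most four intervals. Up to constant factors, $Q_u$ is the product of the laws $Q_{a/a_1}$ on these intervals, and each interval may be read in either direction of time. Moreover, $S_j-S_i=\log N_{(i,j]}+O(1)$.

**Lemma S.1.** *The function $\log k$ is analytic near $\theta$. Put $\chi=(\log k)'(\theta)$ and $v=(\log k)''(\theta)$. Then $v>0$, and the following hold.*

*(a) $S_n-n\chi=M_n+O(1)$, where $M$ is a $Q_u$-martingale. Its increments have uniformly exponential conditional tails and conditional variances in $[c,C]$. The process $M_{\lfloor nt\rfloor}/\sqrt{vn}$ converges to Brownian motion, uniformly in $u$.*

*(b) If $\chi=0$, there is $c_*>0$ such that*

$$
\frac{\sqrt n}{k(\theta)^n}E\big[\langle\Pi_nu,z\rangle^\theta\,\psi(\log\langle\Pi_nu,z\rangle-x)\big]-c_*e(u)e(z)e^{-x^2/(2vn)}\int\psi\ \longrightarrow\ 0 .
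$$

*The convergence is uniform in $u,z\in\Sigma$, in $x\in\mathbb R$, and over bounded equicontinuous families of functions $\psi$ with a common compact support. In particular, $Q_u(x\le S_n\le x+1)\le C/\sqrt n$.*

*Proof.* On Lipschitz functions on $\Sigma$, define $\mathcal Q_s\phi(u)=E_u[e^{sS_1}\phi(U_1)]$. These operators are analytic in $s$ near the imaginary axis.

By the statement preceding (S.3), the ratios $e(\Pi_nu)/e(\Pi_nu')$ and $|\Pi_nu|/|\Pi_nu'|$ equal $1+O(\|u-u'\|)$. Together with (S.3), this gives, for real $t$,

$$
\|\mathcal Q_{it}^n\phi\|_\infty\le\|\phi\|_\infty,\qquad\mathrm{Lip}(\mathcal Q_{it}^n\phi)\le Cq^n\,\mathrm{Lip}(\phi)+C(1+|t|)\|\phi\|_\infty .
$$

An operator on the Lipschitz functions of a compact metric space that satisfies these inequalities is power bounded and has essential spectral radius at most $q$ (Hennion and Hervé, 2001).

Suppose that $\mathcal Q_{it}\phi=b\phi$ with $|b|=1$ and $\phi\ne0$. Let $u$ maximize $|\phi|$. Since the density of $\xi$ is positive,

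$$
|T(\xi)u|^{it}\,\phi\big(T(\xi)u/|T(\xi)u|\big)=b\phi(u)\qquad\text{for all }\xi>0 .
$$

As $\xi\to\infty$, the argument of $\phi$ tends to $\hat a=a/a_1$. Thus $(u(2)+\xi a_1)^{it}$ converges, which forces $t=0$. Then $\phi(\hat a)=b\phi(u)$, so $\hat a$ is also a maximizer. Taking $u=\hat a$ gives $b=1$. The same argument applied to $\phi-\phi(\hat a)$ shows that $\phi$ is constant.

It follows that $\mathcal Q_0$ has a spectral gap, and that $\mathcal Q_{it}$ has spectral radius below one for $t\ne0$. Near $s=0$, the operator $\mathcal Q_s$ has a simple leading eigenvalue that is analytic in $s$. By (S.4), this eigenvalue equals $k(\theta+s)/k(\theta)$ for real $s$. Differentiation gives $E_uS_n/n\to\chi$ and $\mathrm{Var}_u(S_n)/n\to v$.

The spectral gap provides a Lipschitz solution $\phi$ of $\phi(u)-\mathcal Q_0\phi(u)=E_uS_1-\chi$. Put $M_n=S_n-n\chi+\phi(U_n)-\phi(u)$. Its increments are $\log(1+\xi_n)+O(1)$. They therefore have exponential tails, and they exceed 1 with conditional probability at least $c$. This gives the variance bounds and $v>0$.

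The conditional variance is a Lipschitz function of $U_{n-1}$, so its averages converge to $v$ in $L^1$, uniformly in $u$. The martingale functional central limit theorem (Hall and Heyde, 1980) completes the proof of (a).

For (b), first let $\psi$ be integrable with compactly supported Fourier transform $\hat\psi$. The first term in (b) equals

$$
\frac{e(u)\sqrt n}{2\pi}\int\hat\psi(t)e^{-itx}\mathcal Q^n_{it}\phi_t(u)\,dt,\qquad\phi_t=\frac{\langle\cdot,z\rangle^{\theta+it}}{e}.
$$

Away from $t=0$ the integrand is exponentially small. Near zero,

$$
\mathcal Q_{it}^n\phi_t=e^{-nvt^2/2+O(n|t|^3)}\Big(\int\phi_0\,d\pi+O(|t|)\Big),
$$

up to an exponentially small error. Since $\int\phi_0\,d\pi=e(z)/\!\int e\,d\mu$, the claim follows for such $\psi$. The usual approximation from above and below extends it to continuous functions with compact support (Breiman, 1968, Ch. 10). The Arzelà–Ascoli theorem gives the uniformity in $\psi$. ∎

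### S.3 Walks constrained to one side

In this section $\chi=0$. Let $\mathcal R$ be the Rayleigh law, with density $xe^{-x^2/2}$ on $(0,\infty)$.

**Lemma S.2.** *Fix a sign and $L\ge0$, and let $\tau=\min\{j:\pm S_j<-L\}$.*

*(a) $Q_u(\tau>n)\le C(1+L)/\sqrt n$.*

*(b) The measures $\sqrt n\,Q_u(\tau>n,\ \pm S_n/\sqrt{vn}\in\cdot)$ converge weakly to $H_\pm(u,L)\mathcal R$, where $c(L-C)\le H_\pm(u,L)\le C(1+L)$.*

*Proof.* We first bound overshoots. Let $\widetilde M$ be a martingale with the increments $\Delta$ of $M$ or of $-M$. Suppose that $\widetilde M_0\ge0$ and that $\widetilde M$ is nonnegative before a bounded stopping time $\tau'$. For small $\varepsilon$, the conditional mean of $e^{-\varepsilon\Delta}$ is at least $1+c\varepsilon^2$. With $G=E_u\sum_{j<\tau'}e^{-\varepsilon\widetilde M_j}$, it follows that, for every $A>0$,

$$
c\varepsilon^2G\le E_ue^{-\varepsilon\widetilde M_{\tau'}}\le e^{\varepsilon A}+G\,\sup E_u\big[e^{-\varepsilon\Delta};\Delta<-A\mid\text{past}\big].
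$$

For large $A$ the supremum is at most $c\varepsilon^2/2$. Hence $E_ue^{-\varepsilon\widetilde M_{\tau'}}\le C$.

Take the plus sign; the other case is identical. Let $|S_j-M_j|\le C_1$ and $\widetilde M_j=L+C_1+M_j$. For $b\ge L+1$, let $\tau_b=\min\{j:L+S_j>b\}$. Apply the overshoot bound to $\widetilde M$ and to $b+2C_1-\widetilde M$. By Fatou's lemma, the overshoots at both barriers have uniformly bounded exponential moments. Optional stopping for $\widetilde M$ and its square now gives

$$
Q_u(\tau_b<\tau)\le C(1+L)/b,\qquad E_u(\tau\wedge\tau_b)\le C(1+L)b .
$$

Taking $b=\sqrt n$ proves (a), which is trivial when $\sqrt n<L+1$.

The upper overshoot exceeds $\sqrt b$ with probability $O(e^{-c\sqrt b})$. Optional stopping therefore also gives, as $b\to\infty$,

$$
b\,Q_u(\tau_b<\tau)\to L+C_1-E_u\widetilde M_\tau=L+O(1).
$$

Now take $b=\varepsilon\sqrt{vn}$. The event $\{\tau\wedge\tau_b>\sqrt\varepsilon\,n\}$ has probability at most $C(1+L)\sqrt{\varepsilon/n}$. Outside it, apply the Markov property at $\tau_b$ and Lemma S.1(a). The rest of the path is approximated by a Brownian motion started at $\varepsilon$ and run for a time in $[1-\sqrt\varepsilon,1]$.

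By the reflection principle, this Brownian motion, killed at zero, has terminal law $\varepsilon(\sqrt{2/\pi}\,\mathcal R+o(1))$ as $\varepsilon\to0$. Let $n\to\infty$ and then $\varepsilon\to0$ to obtain (b). ∎

Write $m_n=\min_{0\le j\le n}S_j$ and

$$
\mathcal E_n(L)=\{-m_n\le L,\ \ S_n-m_n\le L\}.
$$

Let $\widehat S_j=\log|T_{n-j+1}\cdots T_n\hat a|$ be the walk driven by $\xi_n,\xi_{n-1},\dots$. By (S.2), $|S_n-S_{n-j}-\widehat S_j|\le C_0$ for a constant $C_0$. For $0<\delta\le1/2$, put $n_1=\lfloor(1-\delta)n/2\rfloor$, $n_2=n-2n_1$, and

$$
B=\Big\{\min_{j\le n_1}S_j\ge-L,\ \ \max_{j\le n_1}\widehat S_j\le L\Big\},\qquad L'=3L+2+C_0 .
$$

**Lemma S.3.**

*(a) $Q_u(\mathcal E_n(L))\le C(1+L)^3n^{-3/2}$. The same bound holds with $-S$ in place of $S$.*

*(b) For $K\ge0$, $E_u\big[\sum_{K\le j\le n-K}e^{-S_j};\,\mathcal E_n(L)\big]\le C_L(1+K)^{-1/2}n^{-3/2}$.*

*(c) $\limsup_nn^{3/2}Q_u\big(B\cap\{|S_n|\le L+1\}\setminus\mathcal E_n(L')\big)\le C_L\delta^{1/6}$.*

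*Proof.* (a) Use the block property with three blocks of nearly equal length. The walk on the first block stays above $-L-C$. The reversed walk on the last block stays below $L+C$. Given these two blocks, the total increment of the middle block lies in an interval of length $2L+C$. By Lemmas S.2(a) and S.1(b), each requirement costs a factor $C(1+L)/\sqrt n$. The proof for $-S$ is the same.

(b) Let $i\ge-L-1$ be an integer. On $\mathcal E_n(L)\cap\{i\le S_j<i+1\}$, the walks before and after time $j$ both satisfy $\mathcal E(L+|i|+1)$. By (a) and the Markov property, the $j$th term is at most

$$
C_L\sum_{i\ge-L-1}e^{-i}(1+|i|)^6(1+j)^{-3/2}(1+n-j)^{-3/2}.
$$

Sum over $j$.

(c) On this event, $S_j<0$ at some point of the middle block. Put $\eta=\delta^{1/3}$. Then either $S_{n_1}\le\eta\sqrt n$, or the walk moves by at least $\eta\sqrt n/2$ within one half of the middle block.

In the first case, Lemma S.2(b) bounds the cost of the first block asymptotically by $C_L\eta^2/\sqrt n$. The last block costs $C_L/\sqrt n$, and the middle block costs $C_L/\sqrt{\delta n}$.

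In the second case, the outer blocks together cost $C_L/n$. The large movement costs $C\delta^2/\eta^4$, by the fourth-moment maximal inequality for martingales. The other half of the middle block costs $C_L/\sqrt{\delta n}$, because $|S_n|\le L+1$.

Both products are at most $C_L\delta^{1/6}n^{-3/2}$. ∎

### S.4 The effect of the initial state

In this section $\theta=\theta_0$. Let $X_n^f=X_n^0+\Pi_nf$ be the solution of (S.1) started from $f\in\mathcal C$. Let $g$ map $\mathcal C$ into a Banach space and satisfy, for some $0\le r<\theta_0$,

$$
\|g(y)-g(y')\|\le C\,(1+\min(|y|,|y'|))^{r-1}\|y-y'\| . \tag{S.5}
$$

Put $\Delta_n=g(X_n^f)-g(X_n^0)$ and $D_n^g(f)=E\Delta_n$.

**Proposition S.1.**

*(a) $\|D_n^g(f)\|\le C_\eta|f|^\eta r_n$. Here $\eta\in(\theta_0,1]$ is arbitrary if $\theta_0<1$, and $\eta=1$ if $\theta_0=1$.*

*(b) For large $n$ there are events $\mathcal A_n$ on which $|X_n^0|+N_n\le C$, such that $E[N_n;\mathcal A_n]\ge cr_n$.*

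*(c) If $\theta_0<1$, then $D_n^g(f)/r_n\to\varphi(f)\nu(g)$. The scalar $\varphi(f)$ does not depend on $g$, and the vector $\nu(g)$ does not depend on $f$.*

*Proof.* Let $f\neq0$ and $u=f/|f|$.

*Step 1: upper bounds.* Integrating (S.5) along a segment gives, for $y,z\in\mathcal C$ and $r<\eta\le1$,

$$
\|g(y+z)-g(y)\|\le C\int_0^{|z|}(1+|y|+t)^{r-1}dt\le C(1+|y|)^{r-\eta}|z|^\eta. \tag{S.6}
$$

Coordinatewise, $\mathbf 1+X_j^0\ge cU_j$. Applying $\Pi_{(j,n]}$ and (S.1) shows that $1+|X_n^0|\ge ce^{S_n-m_n}$. Hence, for any event $\mathcal A$,

$$
E[\|\Delta_n\|;\mathcal A]\le C|f|^\eta\varrho^n\,E_u\big[e^{-(\theta-r)(S_n-m_n)+(\eta-\theta)m_n};\mathcal A\big]. \tag{S.7}
$$

If $\theta_0<1$, then $\chi=0$, and the integrand is at most $e^{-cl}$ outside $\mathcal E_n(l)$. Summing Lemma S.3(a) over integer $l$ proves (a). It also gives

$$
E[\|\Delta_n\|;\mathcal E_n(L)^c]\le C|f|^\eta e^{-cL}r_n . \tag{S.8}
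$$

If $\theta_0=1$, take $\eta=1$. The expectation on the right of (S.7), with $\mathcal A$ the whole space, is at most one. When $k'(1)=0$, it is $O(n^{-1/2})$. This follows from Lemma S.2(a) for the reversed walk, because $S_n-m_n=\max_j\widehat S_j+O(1)$. This completes (a).

In Steps 2–4 we assume $\theta_0<1$, and constants may depend on $f$ and $g$.

*Step 2: reduction to the two ends of the path.* We have

$$
X_n^0=\sum_{s=1}^n\xi_s\Pi_{(s,n]}a,\qquad|\xi_s\Pi_{(s,n]}a|\le Ce^{S_n-S_{s-1}} . \tag{S.9}
$$

Fix $K\ge1$ and define

$$
W=\frac{|\Pi_{(K,2K]}X_K^0|}{|\Pi_{2K}f|},\qquad Y=\sum_{s=n-K+1}^n\xi_s\Pi_{(s,n]}a,\qquad V=\frac{\Pi_{(n-K,n]}a}{N_{(n-K,n]}} .
$$

The variable $W$ depends only on the first $2K$ innovations, and $W\le C\sum_{j<K}e^{-S_j}$. The pair $(Y,V)$ depends only on the last $K$ innovations. Put $z_n=|\Pi_nf|=|f|e^{S_n}$ and

$$
\Gamma(z)=g\big(Y+(W+1)zV\big)-g\big(Y+WzV\big).
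$$

By (S.3), the terms with $s\le K$ in (S.9) sum to $W\Pi_nf$, with an error of norm at most $C\vartheta_{(K,2K]}Wz_n$. Likewise, $\|\Pi_nf-z_nV\|\le C\vartheta_{(n-K,n]}z_n$. Since $g$ is Lipschitz, on $\mathcal E_n(L')$ we obtain

$$
\|\Delta_n-\Gamma(z_n)\|\le C_L\Big[K\big(\vartheta_{(K,2K]}+\vartheta_{(n-K,n]}\big)+\sum_{K\le j\le n-K}e^{-S_j}\Big].
$$

On the same event, the block $(2K,n-K]$ satisfies $\mathcal E(l)$ with $l=C_L+|\log N_{(0,2K]}|+|\log N_{(n-K,n]}|$. The block property, Lemma S.3(a) and the Cauchy–Schwarz inequality then give, for $n\ge6K$,

$$
E_u[\vartheta_{(K,2K]}+\vartheta_{(n-K,n]};\mathcal E_n(L')]\le C_LK^3q^{K/2}n^{-3/2}.
$$

Also $dP\le C_L\varrho^n\,dQ_u$ on $\mathcal E_n(L')$. With Lemma S.3(b), this yields

$$
E[\|\Delta_n-\Gamma(z_n)\|;\mathcal E_n(L')]\le C_LK^{-1/2}r_n . \tag{S.10}
$$

Let $\iota_L$ be a continuous function with values in $[0,1]$ that equals one on $[-L,L]$ and vanishes outside $[-L-1,L+1]$. Define

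$$
J_n=r_n^{-1}E[\Gamma(z_n)\iota_L(S_n);B].
$$

On $\mathcal E_n(L-C_0)$ we have $\iota_L(S_n)1_B=1$. Moreover, $\|\Gamma(z)\|\le Cz$. Use (S.8) outside $\mathcal E_n(L-C_0)$, use (S.10) on $\mathcal E_n(L')$, and use Lemma S.3(c) on the remaining part of $B$. The result is

$$
\limsup_n\|D_n^g(f)/r_n-J_n\|\le Ce^{-cL}+C_L\big(K^{-1/2}+\delta^{1/6}\big). \tag{S.11}
$$

*Step 3: the limit of $J_n$.* Let $P_1=\Pi_{n_1}u$ and $P_2=T_{n-n_1+1}\cdots T_na$. By symmetry,

$$
e^{S_n}=\langle\Pi_{(n_1,n-n_1]}P_1,P_2\rangle .
$$

Condition on the first and last $n_1$ innovations. Apply Lemma S.1(b) to the middle block, with

$$
\psi(s)=e^{-\theta s}\iota_L(s)\Gamma(|f|e^s),\qquad x=-\log|P_1|-\log|P_2| .
$$

On $B$ we have $W\le C_LK$, so these functions $\psi$ form a bounded equicontinuous family. The lemma extends to vector-valued $\psi$ by composing with linear functionals of norm one. The conditional expectation of $\Gamma(z_n)\iota_L(S_n)$ is therefore

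$$
c_*\varrho^{n_2}n_2^{-1/2}e(P_1)e(P_2)\Big(e^{-x^2/(2vn_2)}\int\psi+o(1)\Big),
$$

uniformly on $B$. The factors $e(P_1)$ and $e(P_2)$ change the law of the two outer blocks to $Q_u\otimes Q_{\hat a}$, with the last block read backwards. Under this law $B$ has probability $O(1/n)$, so the $o(1)$ term is negligible.

Next condition on the first $2K$ and the last $K$ innovations. Apply Lemma S.2(b) to the rest of each outer block, using Lemma S.2(a) for dominated convergence. This gives

$$
J_n\to c(\delta)\,e(u)\iint\Big(\int\psi\Big)\,d\mathfrak m\,d\widehat{\mathfrak m}. \tag{S.12}
$$

Here $\mathfrak m$ is a measure on the first $2K$ innovations, with total mass $H_+(u,L)$. The measure $\widehat{\mathfrak m}$ is on the last $K$ innovations, has total mass $H_-(\hat a,L)$, and does not depend on $f$. Neither measure depends on $g$. The constant is

$$
c(\delta)=\frac{2c_*e(a)}{(1-\delta)\sqrt\delta}\iint e^{-(1-\delta)(x_1-x_2)^2/(4\delta)}\,\mathcal R(dx_1)\mathcal R(dx_2).
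$$

It is bounded above and below for $0<\delta\le1/2$.

By (S.6), $\|\Gamma(z)\|\le C\min(z,z^{\eta'})$ for any $\eta'\in(r,\theta)$. Removing $\iota_L$ therefore changes the limit in (S.12) by at most $C(1+L)^2e^{-cL}$. Without the cutoff, a change of variables gives

$$
\int e^{-\theta s}\Gamma(|f|e^s)\,ds=|f|^\theta\big((W+1)^\theta-W^\theta\big)\int_0^\infty\frac{g(Y+zV)-g(Y)}{z^{1+\theta}}\,dz .
$$

The limit thus becomes the product of a scalar depending on $f$ and a vector depending on $g$.

In (S.11), choose $L$ large, and then $K$ large and $\delta$ small. It follows that $D_n^g(f)/r_n$ is a Cauchy sequence. Call its limit $\Lambda(f,g)$. On any finite set of pairs $(f,g)$, the function $\Lambda$ is a limit of such products. Hence, for scalar $g_0$,

$$
\Lambda(f,g)\Lambda(a,g_0)=\Lambda(f,g_0)\Lambda(a,g). \tag{S.13}
$$

*Step 4: proof of (b) and (c) when $\theta_0<1$.* Repeat the derivation of (S.12) with $\Gamma\equiv1$ and with $L$ so large that $H_\pm>0$. The limit is bounded below uniformly in $\delta$. Lemma S.3(c), with $\delta$ small, then gives $Q_u(\mathcal E_n(L'))\ge cn^{-3/2}$.

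By (S.9), Lemma S.3(b) with $K=0$, and Markov's inequality, at least half of this probability remains if we also require $|X_n^0|\le C$ for large $C$. On the resulting event, $N_n\asymp1$ and $dP\asymp\varrho^ndQ_u$. This proves (b).

For $g_0(y)=(1+|y|)^{\theta_0/2}$, part (b) implies $\Lambda(a,g_0)>0$. Then (S.13) proves (c), with $\varphi(f)=\Lambda(f,g_0)$ and $\nu(g)=\Lambda(a,g)/\Lambda(a,g_0)$.

*Step 5: proof of (b) when $\theta_0=1$.* Take $\mathcal A_n=\{\sum_{j\le n}e^{\widehat S_j}\le C\}$. On this event $|X_n^0|+N_n$ is bounded, by (S.9). Moreover, $E[N_n;\mathcal A_n]\asymp k(1)^nQ_{\hat a}(\mathcal A_n)$, with time read backwards.

If $k'(1)<0$, then $\widehat S_j/j\to\chi<0$ almost surely. So $Q_{\hat a}(\mathcal A_n)\ge c$ for large $C$.

If $k'(1)=0$, Lemma S.2(b) gives $Q_{\hat a}(\max_j\widehat S_j\le L)\ge cn^{-1/2}$ for large $L$. Split according to the value of $\widehat S_j$, as in the proof of Lemma S.3(b). Use Lemma S.3(a) for $-S$ before time $j$, and Lemma S.2(a) after it. This gives

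$$
E_{\hat a}\Big[\sum_{j\le n}e^{\widehat S_j};\ \max_j\widehat S_j\le L\Big]\le C_L\sum_{j\le n}(1+j)^{-3/2}(1+n-j)^{-1/2}\le C_Ln^{-1/2}.
$$

Markov's inequality completes the proof. ∎

### S.5 Proofs of Theorems 2.1 and 2.2

*Two choices of $g$.* The function $g_p(y)=(1+|y|)^{p/2}$ satisfies (S.5) with $r=p/2$. By the Markov property,

$$
E[|R_{n+1}|^p\mid\mathcal F_0]-E|R_0|^p=E|Z_0|^p\,\big(D_n^{g_p}(X_0)-ED_n^{g_p}(X_0)\big). \tag{S.14}
$$

Next let $g_*(y)$ be the law of $(R_t)_{t\ge1}$ given $X_0=y$. We regard it as an element of the space of finite signed measures with the total variation norm. The conditional law of $(R_t)_{t\ge n+1}$ given $\mathcal F_0$, minus its unconditional law, equals $D_n^{g_*}(X_0)-ED_n^{g_*}(X_0)$. Hence

$$
\beta_{\rm mix}(n+1)=\tfrac12E\big\|D_n^{g_*}(X_0)-ED_n^{g_*}(X_0)\big\| . \tag{S.15}
$$

We claim that $g_*$ satisfies (S.5) with $r=0$ under Assumption 2. Since $g_*$ is bounded, we may assume that $\|y-y'\|/(1+|y|)$ is small.

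Put $\ell(F)=\inf_nF(n)/\lambda^n$. Then $\ell(T(\xi)F)\ge\lambda(1+c\xi)\ell(F)$ and $\ell(\mathbf 1+y)\ge c(1+|y|)$. By (S.1), the process started from $y$ therefore satisfies

$$
\sigma_t^2\ge c(1+|y|)\lambda^t\prod_{1\le i<t}(1+c\xi_i).
$$

Couple the processes started from $y$ and $y'$ maximally, one return at a time. As long as their returns agree, their conditional variances at time $t$ differ by $|y(t)-y'(t)|\le\|y-y'\|\lambda^t$. By Assumption 2, the probability that they ever disagree is at most

$$
C\frac{\|y-y'\|}{1+|y|}\sum_{t\ge1}\Big(E\frac1{1+c\xi}\Big)^{t-1}.
$$

The series converges, which proves the claim.

*Upper bounds and limits.* If $p<p_*$, choose $\eta$ in Proposition S.1(a) with $p+2\eta<\zeta$. Hölder's inequality gives $E[(1+|R_0|^p)|X_0|^\eta]<\infty$. Proposition S.1(a), (S.14) and (S.15) now give the upper bounds in Theorem 2.1(a).

If $k'(1)>0$, put $\Phi_t=\varphi(X_t)-E\varphi(X_0)$. Proposition S.1(c) and dominated convergence give the limits in Theorem 2.2, with

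$$
c_p=E|Z_0|^p\,\nu(g_p)/\varrho,\qquad\nu_*=\nu(g_*)/\varrho .
$$

For Theorem 2.2 it suffices to choose $\eta<\kappa$. The limits in Theorem 2.1(b) follow as well, with

$$
C_p=c_p\frac{E[|R_0|^p\Phi_0]}{\mathrm{Var}|R_0|^p},\qquad C_{\rm mix}=\tfrac12\|\nu_*\|\,E|\Phi_0| .
$$

Divide the identity $D_{n+1}^{g_0}(f)=E[D_n^{g_0}(X_1^f)-D_n^{g_0}(X_1^0)]$ by $r_n$ and let $n\to\infty$. This shows that $E\varphi(X_1^f)-\varrho\varphi(f)$ does not depend on $f$. Hence $E[\Phi_{t+1}\mid\mathcal F_t]=\varrho\Phi_t$.

*Lower bounds.* Let $g(y)=G(1+|y|)$ with $G$ increasing. Let $\Psi$ be either $|R_0|^p$ or $1\{|R_0|>1\}$. Both $\Psi$ and $D_n^g(X_0)$ are nondecreasing functions of the independent variables $\xi_t$, $t\le0$. Such functions are nonnegatively correlated (Esary, Proschan and Walkup, 1967).

Applied to their conditional means given $\mathcal F_{-1}$, this shows that their covariance is at least the expected conditional covariance. Write the conditional covariance using two independent copies $\xi,\xi'$ of $\xi_0$. The resulting integrand is nonnegative. Restrict it to the event

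$$
\sigma_0^2\le M_0,\qquad\xi\in[2,3],\qquad\xi'\in[1/(4M_0),1/(2M_0)],
$$

which has positive probability for large $M_0$. Since $X_0=T(0)X_{-1}+\xi_0\sigma_0^2a$, we obtain, for some constant $M$,

$$
\mathrm{Cov}(\Psi,D_n^g(X_0))\ge c\inf_{|f|\le M,\ 1\le x\le M}\big[D_n^g(f+xa)-D_n^g(f)\big]. \tag{S.16}
$$

If $G'$ is continuous and positive, Proposition S.1(b) bounds the right side below by $cE[N_n;\mathcal A_n]\ge cr_n$.

The choice $G(x)=x^{p/2}$ gives $\rho_p(h)\ge cr_h$. The choice $G(x)=P(xZ_0^2>1)$ gives

$$
\mathrm{Cov}\big(1\{|R_0|>1\},1\{|R_h|>1\}\big)\ge cr_h .
$$

This covariance is a lower bound for the strong mixing coefficient, which in turn is at most $\beta_{\rm mix}(h)$.

Theorem 2.1(a) follows. The lower bounds also show that $C_p$ and $C_{\rm mix}$ are positive, that $\Phi_0$ is nondegenerate, and that $\nu_*\ne0$. Finally, Proposition S.1(b) gives $\Lambda(a,g_p)>0$, so $c_p>0$. ∎

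### S.6 Proof of Theorem 2.3

*Upper bound.* Fix $p_0<\min(2,\zeta/2)$ and $\eta\in(p_0/2,1]$ with $p_0+2\eta<\zeta$. The first inequality in (S.6) gives, uniformly in $0<p\le p_0$,

$$
0\le D_n^{g_p}(f)/p\le C|f|^\eta k(\eta)^n .
$$

Also $\big||R_0|^p-1\big|/p\le\big|\log|R_0|\big|\,(1+|R_0|^{p_0})$, and $\mathrm{Var}(|R_0|^p/p)\ge c$. The logarithm has all moments, because the density of $Z_0$ is bounded near zero. By (S.14) and Hölder's inequality,

$$
\sup_{0<p\le p_0}\rho_p(h)\le Ck(\eta)^h . \tag{S.17}
$$

Minimizing over $\eta$ gives the upper bound in (a).

*Lower bound.* Put $r=p/2$. Let $\theta$ attain the minimum that defines $\varrho_p$, and let $\chi=(\log k)'(\theta)$. If $\chi>0$, then $\theta=r$. If $\chi<0$, then $\theta=\min(1,\kappa-r)$.

By Lemma S.1(a) and (S.4), for large $n$ the event $\{|S_j-j\chi|\le\varepsilon n\text{ for all }j\le n\}$ has $P$-probability at least $k(\theta)^ne^{-\theta\chi n-C\varepsilon n}$. On this event, (S.9) gives

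$$
1+|X_n^0|\le e^{n\chi^++C\varepsilon n},\qquad N_n=e^{n\chi+O(\varepsilon n)},
$$

where $\chi^+=\max(\chi,0)$. The right side of (S.16) is therefore at least

$$
k(\theta)^n\exp\big\{n[(r-1)\chi^++(1-\theta)\chi]-C\varepsilon n\big\}.
$$

The bracket vanishes unless $\chi<0$ and $\theta=\kappa-r<1$.

In that remaining case, put $x_n=e^{-\chi n}$. The same event shows that

$$
D_n^{g_p}(f)\ge t_n:=k(\theta)^nx_n^\theta e^{-C\varepsilon n}\qquad\text{whenever }|f|\ge x_n .
$$

On the other hand, $D_n^{g_p}(f)\le C|f|^\theta k(\theta)^n$ for all $f$. Hence $P(D_n^{g_p}(X_0)>t_n/2)\to0$ when $\varepsilon$ is small.

We also need the bound $P(R_0^2>x)\ge x^{-\kappa-o(1)}$. The moment assumption gives $k(\kappa)=1$, and strict convexity gives $\chi_\kappa=k'(\kappa)>0$. The change of measure at $\kappa$ yields

$$
P\big(N_j>e^{j(\chi_\kappa-\varepsilon)}\big)\ge ce^{-\kappa j(\chi_\kappa+\varepsilon)}
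$$

for large $j$. The bound follows because $R_{j+1}^2\ge\xi_0N_j\xi_{j+1}$, with independent factors.

Now use Hoeffding's identity,

$$
\mathrm{Cov}(|R_0|^p,D_n^{g_p}(X_0))=\iint\mathrm{Cov}\big(1\{|R_0|^p>s\},1\{D_n^{g_p}(X_0)>t\}\big)\,ds\,dt .
$$

The integrand is nonnegative. Restrict the integral to $s\in[(x_n/a_1)^r,2(x_n/a_1)^r]$ and $t\in(t_n/2,t_n)$. Since $|X_0|\ge a_1R_0^2$, the first event then implies the second. For large $n$, the integrand is thus at least $\frac12P(|R_0|^p>s)$. The covariance is therefore at least

$$
x_n^{r-\kappa+\theta}k(\theta)^ne^{-C\varepsilon n}=k(\theta)^ne^{-C\varepsilon n}.
$$

Letting $\varepsilon\to0$ proves the formula in (a). The last sentence of (a) holds because $\theta_0$ lies in the interval of minimization exactly when $p\le p_*$.

*Part (b).* The assumptions imply $\kappa/2<1$ and $k'(\kappa/2)\ne0$. Thus $\varrho_{p_0}<k(\kappa/2)$ for every $p_0<\zeta/2$, whereas $\varrho_p\to k(\kappa/2)$ as $p\uparrow\zeta/2$. Given $p_0$, choose $p_1<\zeta/2$ with $\varrho_{p_1}>\varrho_{p_0}$. By (S.17) and part (a),

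$$
\sup_{p\le p_0}\rho_p(h)/\rho_{p_1}(h)\to0 .
$$

Hence $p_h>p_0$ for all large $h$. ∎

### S.7 Proof of Proposition 3.1

If $\zeta\le2$, then $\theta_0<\kappa\le1$, so $k'(1)>0$. Otherwise the hypothesis implies $1<\kappa<2$.

Write $\alpha\xi+\beta=m(1+Y)$, where $m=\alpha+\beta$ and $Y=\alpha(\xi-1)/m$. Put $v=EY^2$. Then $EY=0$ and $EY^3=s_3v^{3/2}$. Kesten's equation $k(\kappa)=1$ and the log-convexity of moments give

$$
-\log m=\frac{\log E(1+Y)^\kappa}\kappa\le\Big(1-\frac1\kappa\Big)\log(1+v)\le\Big(1-\frac1\kappa\Big)\frac v{\sqrt{1+v}} .
$$

For $y\ge-1$ we have $(1+y)\log(1+y)-y\ge y^2/(2+2y/3)$. Two applications of the Cauchy–Schwarz inequality then give

$$
E[(1+Y)\log(1+Y)]\ge\frac{v}{2(1+s_3\sqrt v/3)}\ge\frac{3}{2\sqrt{9+s_3^2}}\cdot\frac v{\sqrt{1+v}} .
$$

Since $k'(1)=m\{\log m+E[(1+Y)\log(1+Y)]\}$, the first claim follows. For $s_3^2=8$ the condition is $\zeta<2/(1-3/(2\sqrt{17}))=3.143\ldots$ ∎
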